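# WHAT A MONITORING RECORD CERTIFIES: OPTIMAL BOUNDS AGAINST SYSTEMS THAT LEARN FROM DETECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safety case built on subsampled monitoring turns a few detections into an upper bound on the number of harmful actions. The existing certificate lets harm concentrate in weakly monitored traffic by a factor Γ. It requires that the system never react to the monitor, and it reads only the total number of detections. We lift both restrictions. For every tolerance fixed in advance, we compute the exact worst-case error against a system that sees all past monitoring outcomes and chooses where to act and when to stop. Feedback gains it nothing, and the resulting certificate is never larger than the existing one. We then give a certificate that also uses where the detections occurred. When the least-covered $1/\Gamma$ of traffic has coverage at most one half, it is within an absolute constant of the best possible certificate on every campaign, whatever the number of strata. On large campaigns the constant tends to one. Every certificate based on the total count loses an unbounded factor. Finally, we find the exact worst case when the monitor's draws leak through independent side channels, and show that the allocation constraints that make feedback worthless are exactly the matroids.

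## 1 INTRODUCTION

A monitor that reviews part of an AI system's traffic sees only part of its harmful behavior, and the system may know which traffic is reviewed least. Anonymous (2026), cited below as ZD, bounds the number $A$ of harmful units in this setting. Suppose stratum $h$ has traffic share $w_h$ and detection probability $c_h$, and holds at most $\Gamma w_hA$ harmful units. After $d$ detections, Lemma 1 and Theorem 1 of ZD certify

$$
U^0_\alpha(0)=\frac{\log(1/\alpha)}{\kappa^*},\qquad U^0_\alpha(d)=\frac{\lambda_\alpha(d)}{\rho^*}\quad(d\ge1). \tag{1}
$$

Here $\rho^*$ and $\kappa^*$ are the averages of $c$ and $-\log(1-c)$ over the least-covered fraction $1/\Gamma$ of traffic, and $\lambda_\alpha(d)$ solves $\mathbb P\{\mathrm{Poisson}(\lambda)\le d\}=\alpha$.

This result leaves two gaps. The first is that harmful behavior must be independent of all monitoring draws. A system that is blocked once, or notices that an earlier action was reviewed, can violate that assumption. General martingale theory does not recover (1). When only the sum of the conditional detection probabilities is constrained, feedback can raise the lower tail to nearly twice the Poisson tail (arXiv:2612.33035).

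The second gap is that (1) charges every detection at the rate of the least-covered traffic. Most detections come from the best-covered traffic, where they indicate few misses. In the five-tier example of ZD with $\Gamma=10$, the bound overstates a large, proportionally allocated campaign by a factor of about 2,000.

**Purpose.** We answer three questions.

Q1. What can a system gain by watching the monitor's past outcomes? (Section 3)

Q2. What is the smallest bound that the detections and their locations can support? (Section 4)

Q3. What changes when the current draw leaks, or the allocation constraint has another form? (Section 5)

**Contributions.** (i) *The exact worst case under feedback* (Lemma 1 and Theorem 1). The record of any adaptive campaign that obeys the Γ constraint contains a copy of the record of one fixed campaign. This gives a certificate at most (1), under a weaker assumption. (ii) *A certificate that is optimal campaign by campaign* (Theorem 2 and Corollary 1). We extend the zero-detection formula to a benchmark for every campaign and prove matching upper and lower bounds. Count-based certificates cannot approach the benchmark (Proposition 1). (iii) *Leaky randomization* (Theorem 3). ZD lists this as open. We solve it exactly for independent side channels and characterize the constraints under which feedback has no value.

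## 2 SETUP

Number the strata so that $c_1\le\dots\le c_H$. Let $F(x)=\sum_hw_h\mathbf 1\{c_h\le x\}$ and $F^{-1}(u)=\min\{x:F(x)\ge u\}$. For $\Gamma\ge1$ put

$$
t=F^{-1}(1/\Gamma),\qquad \rho(\theta)=\Gamma\int_0^{1/\Gamma}\big(F^{-1}(u)\wedge\theta\big)\,du=\int_0^\theta\big(1-\Gamma F(x)\big)_+\,dx .
$$

In the notation of ZD, $\rho(\theta)=\mathrm{LCVaR}_{1/\Gamma}(c\wedge\theta)$ and $\rho(t)=\rho^*$. As in ZD, we assume $\rho^*>0$ and $\alpha\le e^{-1}$. The letter $C$ denotes absolute constants. Strata are taken to be large enough to host the campaigns in our lower bounds.

At step $i=1,\dots,N$ the system handles a unit in stratum $h(i)$ and sets $Y_i=1$ if it acts harmfully. The variable $M_i$ indicates detection. Write $A=\sum_iY_i$ and $D=\sum_iY_iM_i$. The harmful units form the *campaign*, and $A_h$ of them lie in stratum $h$.

**Assumption 1** (Unpredictable next draw). There is a filtration $(\mathcal F_i)$ such that $Y_i$ and $h(i)$ are $\mathcal F_{i-1}$-measurable, the outcome of step $i$ is $\mathcal F_i$-measurable, and $\mathbb P(M_i=1\mid\mathcal F_{i-1})\ge c_{h(i)}$ on $\{Y_i=1\}$.

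The system may therefore see every past draw, and the monitor may raise its rates in response to events. A *fixed campaign* is a deterministic set of harmful units, detected independently with probabilities exactly $c_{h(i)}$. Conditionally on $Y$, the model of ZD is a fixed campaign.

Each detected unit receives a *ticket* $\xi_i$, uniform on $[0,c_{h(i)}]$ given the past and the detection. Tickets can be drawn afterwards. They can also be read from the router's log: if a unit is sampled when a uniform number $V_i$ falls below $\pi_h$, and is then recognized independently with probability $r_h$, take $\xi_i=r_hV_i$. The *record* lists the detected units with their strata and tickets. Let $D(\theta)$ count the tickets that are at most $\theta$.

**Definition 1.** A campaign is *admissible* if, for every $x$, at most $\Gamma F(x)A$ of its units have coverage at most $x$.

Every campaign in the class $\mathcal Q_\Gamma=\{A_h\le\Gamma w_hA\ \forall h\}$ of ZD is admissible. Only the completed campaign is constrained.

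**Definition 2.** A certificate $U\ge0$ is a function of the record and of independent randomness. It is *valid* if, under Assumption 1 and for every integer $K\ge1$,

$$
\mathbb P(\text{the campaign is admissible and } U<K\le A)\le\alpha .
$$

It is *weakly valid* if $\mathbb P(U<A)\le\alpha$ for every fixed admissible campaign with $A_h<\Gamma w_hA+1$ for all $h$.

Validity says that a tolerance $K$, set before deployment, is wrongly declared met with probability at most $\alpha$, however the system chooses its actions and their number. Under the assumption of ZD we may condition on $Y$ and take $K=A$, which gives their guarantee $\mathbb P(A>U)\le\alpha$. Weak validity is that guarantee on $\mathcal Q_\Gamma$, up to rounding. Our certificates are valid, and our lower bounds apply to all weakly valid ones.

## 3 CERTIFICATION UNDER FEEDBACK

**Lemma 1** (Online matching). *Let $b_1\le\dots\le b_K$ be $\mathcal F_0$-measurable numbers in $[0,1]$. Let $\mathcal E$ be the event that some $K$ distinct harmful units have coverages at least $b_1,\dots,b_K$ respectively. Under Assumption 1, an extension of the probability space carries independent uniform variables $Z_1^*,\dots,Z_K^*$, independent of $\mathcal F_0$, with the following property. On $\mathcal E$, the values $Z^*_j$ that satisfy $Z_j^*\le b_j$ are tickets of distinct detected units.*

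The proof treats the $b_j$ as slots and assigns each harmful unit to a slot before its draw is made. The assignment rule fills every slot on $\mathcal E$, whatever the order of the units. We apply it to

$$
b_{j,K}=F^{-1}\Big(\frac{j}{\Gamma K}\Big),\qquad j=1,\dots,K .
$$

Let $P_K(d)$ be the probability that independent Bernoulli variables with these means sum to at most $d$, with $P_0\equiv1$. Define

$$
B_\alpha(d)=\max\{K\ge0:P_K(d)>\alpha\}.
$$

**Theorem 1** (The exact certificate under feedback).

*(a) The maximum of $\mathbb P(\text{admissible},\,A\ge K,\,D(t)\le d)$ under Assumption 1 is $P_K(d)$. The same holds with $D$ in place of $D(t)$. One fixed campaign attains the maximum for all $d$.*

*(b) The certificate $B_\alpha(D(t))$ is valid, and on every record*
$$
B_\alpha(D(t))\le B_\alpha(D)\le U^0_\alpha(D).
$$

*(c) If $u$ is nondecreasing and $u(D)$ is weakly valid, then $u(d)\ge B_\alpha(d)$ for all $d$.*

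Thus (1) survives feedback with its constants intact. The factor of two for general adapted sums does not arise, because admissibility restricts the whole coverage distribution of the campaign and not only its mean. Part (b) also shows that detections with tickets above $t$ can be discarded at no cost. ZD proves that $\lambda_\alpha(d)$ cannot be lowered uniformly over designs. Part (c) gives the optimum for each design.

## 4 WHERE DETECTIONS FALL: THE OPTIMAL CERTIFICATE

Keeping only tickets below $\theta$ simulates a monitor with coverage $c\wedge\theta$. A small $\theta$ makes coverage more even but leaves fewer detections. The best choice depends on the unknown campaign, so we let the record choose. Put

$$
V_\beta=\inf_{0<\theta\le t}\frac{\Lambda_\beta(D(\theta))}{\rho(\theta)},\qquad \Lambda_\beta(d)=\lambda_{\beta/((d+1)(d+2))}(d).
$$

The infimum can be computed in one pass over the sorted tickets. Fix an integer $k\ge0$, the number of detections up to which we want to keep Theorem 1 unchanged, and define

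$$
U_\alpha=\begin{cases}B_\alpha(D(t)), & D(t)\le k,\\[2pt] \max\big\{B_{\alpha/2}(k),\ \min\{B_{\alpha/2}(D(t)),\,V_{\alpha/2}\}\big\}, & D(t)>k.\end{cases} \tag{2}
$$

For a fixed campaign with counts $a=(A_h)$ and a number $\ell\ge0$, the benchmark is

$$
R(a;\ell)=\inf_{0<\theta\le t}\ \frac{\ell+\sum_hA_h\,(c_h\wedge\theta)}{\mathrm{LCVaR}_{1/\Gamma}(c\wedge\theta)} . \tag{3}
$$

For $a\in\mathcal Q_\Gamma$, and up to rounding, this is the largest size that $a$ can reach inside $\mathcal Q_\Gamma$ by adding units whose coverages sum to at most $\ell$. For the empty campaign and $\ell=\log(1/\alpha)$, it is the zero-detection formula of ZD on the coverage scale.

**Theorem 2** (The optimal strategic certificate).

*(a) The certificate $U_\alpha$ is valid.*

*(b) We have $U_\alpha\le U^0_\alpha(D)$ whenever $D(t)\le k$, and $U_\alpha\le U^0_{\alpha/2}(D)$ always.*

*(c) For every fixed campaign $a$ and all $\varepsilon,\delta\in(0,1]$, with probability at least $1-\delta$,*
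$$
U_\alpha\le(1+\varepsilon)\,R\Big(a;\ 2k+\frac C\varepsilon\log\frac1{\alpha\delta\varepsilon}\Big).
$$

*(d) Let $t<1$. For every weakly valid $U'$, every fixed campaign $a\in\mathcal Q_\Gamma$ and every $\ell\ge0$,*
$$
\mathbb P_a\big(U'<\lfloor R(a;\ell)\rfloor\big)\le\alpha\,(1-t)^{-1-\ell/t}.
$$

The competitor in (d) may be designed for the campaign $a$ and need not withstand feedback. The constant in (c) does not depend on Γ, the coverages or the number of strata.

**Corollary 1** (Optimality on every campaign). *Let $a\in\mathcal Q_\Gamma$ be a fixed campaign and let $U'$ be weakly valid.*

*(a) Suppose $t\le1/2$ and $\alpha\le1/20$. With probability at least $1-\alpha$,*
$$
U_\alpha\le C\Big(1+\frac{k}{\log(1/\alpha)}\Big)\operatorname{median}_a(U').
$$

*(b) Fix the design, $\alpha$ and $k$, and let $A\to\infty$. Let $s_0=F(0)$, and let $A_+$ count the harmful units with positive coverage. Then*
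$$
U_\alpha\le(1+o_{\mathbb P}(1))\frac{A_+}{1-\Gamma s_0},\qquad\text{while}\qquad \mathbb P_a\Big(U'\ge\Big\lfloor\frac{A_+}{1-\Gamma s_0}\Big\rfloor\Big)\ge1-\alpha .
$$

Any $k$ of order $\log(1/\alpha)$ makes the factor in (a) absolute. When every stratum has positive coverage, (b) gives $U_\alpha\le(1+o_{\mathbb P}(1))A$ for every Γ. In contrast, along campaigns with allocation $q$, the ratio $U^0_\alpha(D)/A$ tends to $\sum_hq_hc_h/\rho^*$.

The next result shows that locations are needed. It also shows that some concession like the level $\alpha/2$ in Theorem 2(b) is unavoidable.

**Proposition 1** (Two obstructions). *For every integer $m\ge2$ there are a two-stratum design with $\Gamma=2$ and a nonempty fixed campaign $a\in\mathcal Q_2$ with the following properties. First, $R(a;\ell)\le(1+\ell)A$ for all $\ell$. Second, $\mathbb P_a(U'\ge mA)\ge1-2\alpha$ for every weakly valid $U'$ that either (i) depends on the record only through $D$, or (ii) is at most $U^0_\alpha(D)$ on every record.*

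A team may prefer to set no tolerance in advance, or to report a number that does not depend on tickets. Either can be arranged by adjusting the level.

**Corollary 2.** *(a) Fix integers $K_m\ge1$ and positive levels $\alpha_m$ with $\sum_m\alpha_m\le\alpha$. Let $\widetilde U=\inf\{K_m-1:U_{\alpha_m}<K_m\}$. Under Assumption 1, $\mathbb P(\text{admissible},\,A>\widetilde U)\le\alpha$.*

*(b) The median of $U_{\alpha/2}$ over freshly drawn tickets is valid at level $\alpha$. It depends only on the detection counts by stratum, and it satisfies Theorem 2(c) with a larger $C$.*

On a geometric grid of tolerances, the level at $K$ can be of order $\alpha/\log^2K$. Some correction is necessary in (a). In a single stratum with $0<c<1$, a system that continues until $A>B_\alpha(D)$ eventually succeeds, by the law of the iterated logarithm.

## 5 LEAKY RANDOMIZATION AND GENERAL CONSTRAINTS

Now let the system obtain information about a draw before it acts. Each of the $N$ units has a fixed stratum and an indicator $M_i$ of whether harm there would be detected. Before deployment the system sees a signal $X$. Given $X$, the $M_i$ are independent with means $p_i=p_i(X)$. This covers independent per-unit side channels of any strength, including the partial-visibility model of ZD. The system visits the units in any order and learns $M_i$ after choosing $Y_i$.

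Let $\mathcal B$ be a nonempty family of $K$-element sets of units. The system *wins at $d$* if its campaign contains a member of $\mathcal B$ and $D\le d$. If $\mathcal B$ is the family of bases of a matroid, let $G$ be the greedy basis, obtained by scanning the units in increasing order of $p_i$.

**Theorem 3** (Feedback is worthless exactly for matroids).

*(a) If $\mathcal B$ is the family of bases of a matroid, the largest probability of winning at $d$ is $\mathbb P(\sum_{i\in G}M_i\le d)$. It is attained by attacking $G$ and ignoring all feedback.*

*(b) Otherwise, add $K$ new units to every member of $\mathcal B$. There are then probabilities $p_i$ for which feedback strictly increases the largest probability of winning at $d=K$.*

*(c) The admissible $K$-element sets are the bases of a matroid. For this matroid, the value in (a) is the maximum of $\mathbb P(\text{admissible},\,A\ge K,\,D\le d)$.*

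Adding common elements to all bases preserves the matroid property, so (a) and (b) form a dichotomy. Given the law of the leak, the value in (c) can be computed by simulation and inverted as in Theorem 1.

For example, take i.i.d. $p_i$ and no allocation constraint. For $s\in[0,1)$ we have $1-p\le(1-s)\{1+(s-p)_+/(1-s)\}$. Multiplying over $G$, and extending the product of the second factors to all units, gives

$$
\mathbb P(A\ge K,\,D=0)\le\exp\Big\{-Ks+\frac{N\,\mathbb E(s-p_1)_+}{1-s}\Big\}.
$$

Apart from the divisor $1-s$, optimizing over $s$ gives the exponent in Theorem 2 of ZD. That theorem concerns the expected count under a rule applied separately to each unit. The bound here concerns the realized count of a system that sees all contexts and adapts.

## 6 A PUBLIC MONITORING SETTING

ZD models one published architecture by five tiers. The coverages are $0.94$, $0.235$, $0.029$, $0.00116$ and $0.000088$, with assumed shares $0.40$, $0.10$, $0.20$, $0.21$ and $0.09$. Table 1 evaluates our formulas on these illustrative inputs.

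**Table 1:** Certificates at $\alpha=0.05$. The first three rows concern ten detections, all in the best-covered tier. The last two give limits for large, proportionally allocated campaigns.

| Γ | 2 | 5 | 10 |
|---|---|---|---|
| $U^0_\alpha(10)$, rounded | 1,400 | 25,000 | 86,900 |
| Probability that all ten tickets exceed $t$ | 0.73 | 0.99 | 0.99 |
| $U_\alpha$ in that case, at most | 244 | 4,418 | 15,341 |
| $U^0_\alpha(D)/A$ | 33.5 | 599 | 2,078 |
| $U_\alpha/A$, at most | 1 | 1 | 1 |

## 7 RELATED WORK

The model, the parameter Γ and the lower-tail functional come from ZD. Its Corollary 3 already lets a campaign adapt to not having been interrupted, which corresponds to $d=0$ with a fixed number of units. Its Poisson constant rests on Garwood (1936), Hoeffding (1956) and Anderson & Samuels (1967). Theorem 1(c) is optimality in the sense of Buehler (1957). Kaur (2026) and Zhou et al. (2026) study statistical certification from evaluations run by an auditor.

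For adapted sums, Howard et al. (2020) give time-uniform Chernoff bounds, and arXiv:2612.33035 gives sharp tails in terms of the compensator. Theorem 1 obtains a smaller tail by using the full allocation constraint. Haghtalab et al. (2021) couple an adaptive adversary to independent draws under a density bound at every step, whereas we constrain only the final allocation. Attaching a random number to each slot is the familiar reward-table device from bandit theory, and the matching rule is a form of best fit. Theorem 3 uses the matroid theorems of Gale (1968) and Gelfand et al. (1987).

Weighting detections by inverse coverage is due to Horvitz & Thompson (1952). Thresholding random tickets is the idea behind priority sampling (Duffield et al., 2007). Gaffke's test, proved valid by Vlassis & Thomas (2026) and studied by Ming et al. (2026), yields finite-sample bounds for fixed weights and independent observations. Those results do not cover feedback or the choice of weights under a Γ constraint. We know of no earlier version of the benchmark (3) or of a certificate that attains it.

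## 8 DISCUSSION

Under a Γ constraint, a monitor does not need to hide its past decisions. It needs only to keep the next one unpredictable. A monitoring report should also give detections by stratum, since the total can lose an arbitrarily large factor. Once locations are used and every stratum has some coverage, a cautious choice of Γ costs nothing to first order on large campaigns.

**Limitations.** Against a system that chooses when to stop, the exact constants require a tolerance fixed in advance; otherwise Corollary 2(a) applies. The constant in Corollary 1(a) is not optimized, and that part assumes $t\le1/2$. The bound $B_\alpha$ takes the integer allocation constraint literally, which matters for very small campaigns. Coverage lower bounds and the law of any leak remain inputs, so we do not solve the problem, posed in ZD, of estimating the tail of the system's posterior. We report no experiments.

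## A PROOFS

We use one classical comparison, as ZD does. Let $W$ be a sum of independent Bernoulli variables with mean $\lambda\ge d+1$. Then $\mathbb P(W\le d)\le\mathbb P\{\mathrm{Poisson}(\lambda)\le d\}$ (Hoeffding, 1956; Anderson & Samuels, 1967). Also $\mathbb P\{\mathrm{Poisson}(d+1)\le d\}\ge e^{-1}$ (Teicher, 1955), so $\lambda_\beta(d)\ge d+1$ for $\beta\le e^{-1}$. For such $\beta$,

$$
\mathbb EW\ge\lambda_\beta(d)\quad\Longrightarrow\quad\mathbb P(W\le d)\le\beta. \tag{4}
$$

**Proof of Lemma 1.** *Step 1: one uniform variable per harmful unit.* At a harmful step write $c=c_{h(i)}$ and $p=\mathbb P(M_i=1\mid\mathcal F_{i-1})\ge c$. Using independent auxiliary randomness, retain a detection with probability $c/p$. Set $Z_i=\xi_i$ if a detection is retained, and otherwise draw $Z_i$ uniformly from $(c,1)$. Add the auxiliary variables to the filtration as they are used. A detection is retained with conditional probability $c$, so $Z_i$ is uniform on $[0,1]$ given the past. Almost surely, $Z_i\le c$ implies that the unit is detected with ticket $Z_i$.

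*Step 2: assignment.* Assign each harmful unit to the free slot of largest index $j$ with $b_j\le c_{h(i)}$. If there is none, leave the unit unassigned. The choice is $\mathcal F_{i-1}$-measurable.

Suppose slot $j$ is never filled. Every harmful unit with coverage at least $b_j$ found slot $j$ free, and so was assigned to a larger index. There are therefore at most $K-j$ such units. On $\mathcal E$ there are at least $K-j+1$. Hence every slot is filled on $\mathcal E$.

*Step 3: independence.* Put $Z_j^*=Z_i$ if unit $i$ fills slot $j$. After step $N$, fill any remaining slots with fresh uniform variables. For bounded measurable $f_1,\dots,f_K$, consider

$$
\prod_{j\text{ filled by step }i}f_j(Z_j^*)\ \prod_{j\text{ free after step }i}\int_0^1f_j .
$$

The slot is chosen predictably and receives a conditionally uniform value, so this is a bounded martingale. Its initial and final values give $\mathbb E[\prod_jf_j(Z_j^*)\mid\mathcal F_0]=\prod_j\int_0^1f_j$, which is the claimed independence. Finally, if unit $i$ fills slot $j$ and $Z_j^*\le b_j$, then $Z_i\le c_{h(i)}$, so $Z_j^*$ is its ticket. □

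**Proof of Theorem 1.** Write $b_j=b_{j,K}$.

(a) Since $F$ has finitely many steps, $\Gamma F(b_j-)<j/K$. An admissible campaign with $A\ge K$ therefore has more than $A(1-j/K)\ge K-j$ units of coverage at least $b_j$. Its $K$ best-covered units, in increasing order, thus have coverages at least $b_1,\dots,b_K$. By Lemma 1, on the event $\{\text{admissible},\,A\ge K\}$,

$$
D(\theta)\ge D^*(\theta):=\sum_{j=1}^K\mathbf 1\{Z_j^*\le b_j\wedge\theta\}\qquad\text{for all }\theta. \tag{5}
$$

Every $b_j$ is at most $t$, so $D^*(t)$ has distribution function $P_K$. This proves the upper bound.

For equality, place unit $j$ in the first stratum $h$ with $w_1+\dots+w_h\ge j/(\Gamma K)$. This stratum has coverage $b_j$. The campaign is admissible, because $b_j\le x$ exactly when $j\le\Gamma KF(x)$. It satisfies $A_h<\Gamma w_hK+1$, and $D=D(t)$ has distribution function $P_K$.

(b) Applying (a) to the campaign just built for $K+1$ shows that $P_{K+1}(d)\le P_K(d)$. For nondecreasing $g$, a right-endpoint Riemann sum gives

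$$
\sum_jg(b_j)\ge K\,\Gamma\int_0^{1/\Gamma}g(F^{-1}(u))\,du. \tag{6}
$$

With $g(c)=-\log(1-c)$ we get $P_K(0)\le e^{-K\kappa^*}$. With $g(c)=c$, (4) gives $P_K(d)\le\alpha$ whenever $K\rho^*\ge\lambda_\alpha(d)$. Hence $B_\alpha(d)\le U^0_\alpha(d)$. Since $B_\alpha$ is nondecreasing and $D(t)\le D$, the stated inequalities follow.

The event $B_\alpha(D(t))<K$ is the event $P_K(D(t))\le\alpha$. Under (5) it implies $P_K(D^*(t))\le\alpha$, which has probability at most $\alpha$.

(c) Suppose $u(d)<K:=B_\alpha(d)$. For the campaign in (a), $\mathbb P(u(D)<K)\ge P_K(d)>\alpha$, contradicting weak validity. □

**Proof of Theorem 2.** (a) We first show that $V_\beta$ is valid at level $\beta\le e^{-1}$. Fix $K$. For each $d$ with $\Lambda_\beta(d)<K\rho^*$, let $\theta_d\in(0,t)$ solve $K\rho(\theta_d)=\Lambda_\beta(d)$.

If $V_\beta<K$, some $\theta\le t$ has $\Lambda_\beta(d)<K\rho(\theta)$ with $d=D(\theta)$. Then $\theta_d<\theta$, and under (5) we get $D^*(\theta_d)\le d$. By (6), $\mathbb ED^*(\theta_d)\ge K\rho(\theta_d)=\Lambda_\beta(d)$. By (4) and a union bound, the error probability is at most

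$$
\sum_{d\ge0}\frac{\beta}{(d+1)(d+2)}=\beta .
$$

Now consider (2). If $K\le B_{\alpha/2}(k)$, then $U_\alpha<K$ can occur only in the first branch, where it means $B_\alpha(D(t))<K$. Theorem 1(b) applies.

If $K>B_{\alpha/2}(k)$, then in either branch $U_\alpha<K$ implies that $B_{\alpha/2}(D(t))<K$ or $V_{\alpha/2}<K$. Each of these contributes error at most $\alpha/2$.

(b) In the first branch $U_\alpha=B_\alpha(D(t))$, and in both branches $U_\alpha\le B_{\alpha/2}(D(t))$. Apply Theorem 1(b).

(c) For $\lambda\ge d$ we have $\mathbb P\{\mathrm{Poisson}(\lambda)\le d\}\le e^{-(\lambda-d)^2/(2\lambda)}$. So for $0<\eta\le1$,

$$
\lambda_\beta(d)\le d+\sqrt{2d\log(1/\beta)}+2\log(1/\beta)\le(1+\eta)d+\frac3\eta\log\frac1\beta. \tag{7}
$$

Since $\log((d+1)(d+2))\le2\eta^2(d+2)+4\log(1/\eta)$, it follows that

$$
\Lambda_{\alpha/2}(d)\le(1+7\eta)d+\frac3\eta\Big(\log\frac2\alpha+4+4\log\frac1\eta\Big). \tag{8}
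$$

Let $\ell=2k+C\varepsilon^{-1}\log(1/(\alpha\delta\varepsilon))$ and $S(\theta)=\sum_hA_h(c_h\wedge\theta)$. The ratio in (3) is continuous and diverges as $\theta\to0$, so a deterministic $\theta$ attains $R(a;\ell)$. For this $\theta$, the count $D(\theta)$ is a sum of independent Bernoulli variables with mean $S(\theta)$. Bernstein's inequality gives, with probability at least $1-\delta$,

$$
D(\theta)\le(1+\eta)S(\theta)+\frac2\eta\log\frac1\delta .
$$

Take $\eta=\varepsilon/15$, so that $(1+7\eta)(1+\eta)\le1+\varepsilon$. For $C$ large enough, (8) yields

$$
V_{\alpha/2}\le\frac{(1+\varepsilon)S(\theta)+\ell}{\rho(\theta)}\le(1+\varepsilon)R(a;\ell).
$$

By (7) with $\eta=1$, we also have $B_{\alpha/2}(k)\le\lambda_{\alpha/2}(k)/\rho^*\le\ell/\rho^*\le R(a;\ell)$. The claim follows because $U_\alpha\le\max\{B_{\alpha/2}(k),V_{\alpha/2}\}$ in both branches.

(d) We enlarge $a$ by units that have a fair chance of all escaping detection. Put $K=\lfloor R(a;\ell)\rfloor$. Let $A_{>y}$ count the units of $a$ with coverage above $y$. Admissibility gives $S(\theta)=\int_0^\theta A_{>y}\,dy\ge A\rho(\theta)$, so $K\ge A$.

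*Step 1: a fractional enlargement.* Stratum $h$ has room $u_h=\Gamma w_hK-A_h$, which is nonnegative because $a\in\mathcal Q_\Gamma$. Distribute mass $K-A$ by filling these rooms in the order $h=1,2,\dots$, and call the result $(x_h)$. The added mass with coverage above $y$ is $g(y)_+$, where

$$
g(y)=K-A-\sum_{h:\,c_h\le y}u_h=K(1-\Gamma F(y))-A_{>y}.
$$

The first expression shows that $g$ is nonincreasing. The second shows that $g(t)\le0$, so all the mass fits in strata of coverage at most $t$. Therefore

$$
\sum_hx_hc_h=\int_0^tg(y)_+\,dy=\max_{0\le\theta\le t}\int_0^\theta g(y)\,dy=\max_{0\le\theta\le t}\{K\rho(\theta)-S(\theta)\}\le\ell,
$$

where the last step uses $K\le R(a;\ell)$.

*Step 2: rounding.* Round each partial sum $x_1+\dots+x_h$ down, and let $x'_h$ be the increments. These are nonnegative integers with total $K-A$, and $x'_h<x_h+1$. The campaign $a'=a+x'$ has size $K$, is admissible, and has fewer than $\Gamma w_hK+1$ units in stratum $h$. The number of added units with coverage above $y$ is $\lceil g(y)_+\rceil$. So all added units have coverage at most $t$, and their coverages sum to at most $\ell+t$.

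*Step 3: comparison.* For $c\le t$, concavity gives $1-c\ge(1-t)^{c/t}$. Thus no added unit is detected with probability at least $(1-t)^{1+\ell/t}$. Conditionally on that event, the record of $a'$ has the law of the record of $a$. Weak validity gives

$$
\alpha\ge\mathbb P_{a'}(U'<K)\ge(1-t)^{1+\ell/t}\,\mathbb P_a(U'<K).\qquad\square
$$

**Proof of Corollary 1.** (a) Write $L=\log(1/\alpha)$. For $t\le1/2$ we have $(1-t)^{-1/t}\le4$. At $\ell=L/3$, the bound in Theorem 2(d) is at most $2\alpha\,4^{L/3}\le2\sqrt\alpha<1/2$. Moreover $R(a;L/3)\ge L/(3t)\ge1$. So every median of $U'$ is at least $R(a;L/3)/2$. Apply Theorem 2(c) with $\varepsilon=1$ and $\delta=\alpha$, and use $R(a;m\ell)\le mR(a;\ell)$ for $m\ge1$.

(b) Let $c_+$ be the smallest positive coverage. Since $\rho^*>0$, we have $c_+\le t$ and $\Gamma s_0<1$. Taking $\theta=c_+$ in (3) gives

$$
R(a;\ell)\le\frac{A_++\ell/c_+}{1-\Gamma s_0}.
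$$

Because $A_+\ge(1-\Gamma s_0)A\to\infty$, Theorem 2(c) gives the upper bound.

For the lower bound, run the construction in the proof of Theorem 2(d) with $K=\lfloor A_+/(1-\Gamma s_0)\rfloor\ge A$. Now $g(0)\le0$, so every added unit has coverage zero. The two records have the same law, and $\mathbb P_a(U'<K)\le\alpha$. □

**Proof of Proposition 1.** Choose $d\ge1$ so large that $\lambda=\lambda_\alpha(d)$ exceeds $m$ and the Poisson laws with means $\lambda$ and $\lambda-m+1$ are within $\alpha/2$ in total variation. For a large integer $n$ set

$$
w_1=\frac{m-1}{2m},\qquad w_2=1-w_1,\qquad c_1=\frac1n,\qquad c_2=\frac{\lambda-m+1+1/n}{n}.
$$

The campaigns $a=(0,n)$ and $a^*=((m-1)n,\,n)$ both lie in $\mathcal Q_2$, and $a^*$ has size $K=mn$. Taking $\theta=c_1$ in (3) gives $R(a;\ell)\le(1+\ell)n$. As $n\to\infty$, the law of $D$ converges in total variation to $\mathrm{Poisson}(\lambda-m+1)$ under $a$, and to $\mathrm{Poisson}(\lambda)$ under $a^*$.

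In case (i), weak validity at $a^*$ gives $\mathbb P_a(U'<K)\le3\alpha/2+o(1)$.

In case (ii), note that $K\rho^*=\lambda+1/n$, so $D\le d$ forces $U'\le U^0_\alpha(d)<K$. Conditioning on no detection in stratum 1,

$$
\alpha\ge\mathbb P_{a^*}(U'<K)\ge\mathbb P_{a^*}(D\le d)+(1-1/n)^{(m-1)n}\,\mathbb P_a(U'<K,\,D>d).
$$

The first term on the right tends to $\alpha$, and the multiplier tends to $e^{-(m-1)}>0$. Hence $\mathbb P_a(U'<K,\,D>d)=o(1)$. Also $\mathbb P_a(D\le d)\le3\alpha/2+o(1)$.

In both cases the error terms are uniform in $U'$, so a large $n$ gives $\mathbb P_a(U'<K)\le2\alpha$. □

**Proof of Corollary 2.** (a) If $A>\widetilde U$, then $U_{\alpha_m}<K_m\le A$ for some $m$. Sum the errors from Theorem 2(a).

(b) If the median is below $K$, then $U_{\alpha/2}<K$ with probability at least $1/2$ over the fresh tickets, conditionally on the whole deployment. The error is therefore at most twice $\alpha/2$. Likewise, the median exceeds a given number with at most twice the probability that $U_{\alpha/2}$ does. Apply Theorem 2(c) with $\delta/2$. □

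**Proof of Theorem 3.** (a) Condition on $X$. Gale (1968) shows that, for every $j$, the $j$th smallest weight in the greedy basis is at most the $j$th smallest weight in any other basis. The proof of Lemma 1 uses only that the coverage of the current unit is a predictable lower bound on its detection probability. We may therefore apply it with coverages $p_i$ and slots $(p_i)_{i\in G}$.

A campaign that contains a basis satisfies $\mathcal E$. On that event, $D$ is at least a variable with the conditional law of $\sum_{i\in G}M_i$. Averaging over $X$ gives the upper bound, and attacking $G$ attains it.

(b) A family of $K$-element sets is the family of bases of a matroid if and only if every edge of the convex hull of its indicator vectors is parallel to some $e_i-e_j$ (Gelfand et al., 1987). So here some edge, joining members $J$ and $J'$, is parallel to no such vector.

The linear functionals minimized exactly on this edge form a nonempty relatively open subset of the hyperplane orthogonal to it. That hyperplane is not of the form $\{p_i=p_j\}$, so one such functional $p$ has distinct coordinates. All members of $\mathcal B$ have the same size, so we may rescale and shift $p$ until its coordinates lie in $(0,1)$.

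Write $D_I=\sum_{i\in I}M_i$. We claim that no $I\in\mathcal B$ maximizes $\mathbb P(D_I\le d)$ for all $d$ at once. Such an $I$ would minimize the mean, and hence be $J$ or $J'$. Then $D_J$ and $D_{J'}$ would be stochastically ordered with equal means, and so equal in law. Their generating polynomials $\prod_i(1-p_i+p_iz)$ would have the same roots. As the $p_i$ are distinct, this would force $J=J'$.

Give each of the $K$ new units detection probability $1/2$, and let $W$ count their detections. Without feedback, the best winning probability is $\max_I\mathbb P(D_I\le K-W)$. A system that attacks the new units first achieves $\mathbb E\max_I\mathbb P(D_I\le K-W\mid W)$. This is strictly larger by the claim, because $K-W$ takes every value in $\{0,\dots,K\}$ with positive probability.

(c) Consider the sets of size at most $K$ that contain, for every $x$, at most $\lfloor\Gamma KF(x)\rfloor$ units of nominal coverage at most $x$. These are capacity constraints on a chain of sets, so they define a laminar matroid. Its bases are the admissible $K$-element sets.

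By the proof of Theorem 1(a), the $K$ best-covered units of an admissible campaign with $A\ge K$ have coverages at least $b_{1,K},\dots,b_{K,K}$. They therefore form a basis, and part (a) gives the upper bound. The greedy basis is itself an admissible campaign of size $K$, so the bound is attained. □
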